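# Distribution-Free Prediction Regions for High-Dimensional Multi-Task Learning using Resampling and Model Averaging

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A prediction region for $m$ regression tasks should cover a future response vector, and it should be small. This article determines how many observations are needed for both when nothing is assumed about the distribution of the data. The benchmark is the smallest ellipsoid of prescribed coverage centered at a linear function of $k$ out of $p$ predictors. Its complexity is $D=m^2+mk+k\log(ep/k)$. We find the minimax trade-off between sample size, coverage and volume, up to absolute constants. In particular, as $m\to\infty$, the volume radius of the benchmark can be matched if and only if $nm/D\to\infty$. Each observation therefore counts $m$ times, however the tasks depend on one another. The same threshold is necessary and sufficient when the ellipsoid is replaced by any other convex shape. The optimal method, termed RMTask, averages over models and resamples, and its regions need not be convex. This is unavoidable: a method with convex regions needs on the order of $k\log(ep/k)$ observations to come within any finite factor of the benchmark.

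**KEYWORDS** Conformal prediction; Large $p$ small $n$; Minimax volume; Misspecified models; Prediction ellipsoids

## 1. Introduction

Multi-task learning (MTL) rests on the idea that tasks with a common structure can share the cost of finding it. For point estimation this idea is well understood. The cost of learning a common representation (Baxter 2000) or a common set of predictors (Lounici et al. 2011) is divided by the number of tasks. These results rely on independent samples or independent noise across tasks.

This article concerns uncertainty quantification when all tasks are observed on the same units. The data are $(x_i,Y_i)\in\mathbb R^p\times\mathbb R^m$, $i=1,\dots,n$, and the usual working model is

$$Y_i=B^Tx_{i,M}+\varepsilon_i,\qquad \varepsilon_i\sim N_m(0,\Sigma),\tag{1}$$

where $M$ is an unknown set of $k$ predictors, and $B$ and $\Sigma$ are unknown.

Wei and Lee (2022) derived a generalized fiducial distribution for $(M,B,\Sigma)$ and summarized it by prediction ellipsoids, which they assessed by coverage and volume. Their theory assumes that (1) is correct and that $m+k=o(\log n)$, and it does not address volume. In their experiments with misspecified models, nominal 99% ellipsoids covered as little as 95.2%. Conformal calibration restores coverage (Lei et al. 2018), but by itself it does not control size.

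We ask when a region can be both valid and nearly as small as the best one that (1) could produce, whether or not (1) is true. Put

$$D=m^2+mk+k\log(ep/k).$$

The three terms account for the covariance, the coefficients and the model. Our answer has three parts.

1. At fixed coverage levels, the minimax logarithm of the volume ratio is of order $D/n$ throughout the range $m+k\ll n\ll D$ (Theorem 1). No linearity, moment, design or signal strength condition is needed.
2. For every convex shape, the $m$th root of the volume ratio can be made to tend to one exactly when $nm\gg D$ (Theorem 2 and Corollary 1).
3. Convex regions cannot share the cost $k\log(ep/k)$ among the tasks (Theorem 3). This applies to any method that summarizes a model average by one ellipsoid.

The closest earlier work is on minimum volume sets. Scott and Nowak (2006) and Gao et al. (2025a) obtain distribution-free volume guarantees by uniform convergence. This requires $n$ to exceed the VC dimension, which is of order $m^2$ even without predictors. Gao et al. (2025b) study efficient computation of ellipsoids at that sample size. Braun et al. (2025) learn a predictor and a region jointly and calibrate the result. Bellec and Romon (2021) construct confidence ellipsoids for rows of the coefficient matrix under Gaussian design and noise. The present results apply when $n$ is far below the VC dimension, and they come with lower bounds. The sources of our technical tools are given where the tools are used.

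Section 2 defines the benchmark, Section 3 describes RMTask, and Section 4 states the results. Section 5 concludes, and the appendices contain the proofs.

## 2. Background of Volume-Optimal Prediction

A *region* is a Borel set $R\subset\mathbb R^p\times\mathbb R^m$. At $x$ it predicts the set $R(x)=\{y:(x,y)\in R\}$. Its volume is

$$v(R)=\sup_x\operatorname{vol}R(x),$$

and its *volume radius* is $v(R)^{1/m}$. We call $R$ convex if every $R(x)$ is convex.

Fiducial inference starts from a data-generating equation (Hannig et al. 2016), which here is $Y=B^Tx_M+Au$. Confining the noise $u$ to a convex body $K\subset\mathbb R^m$ gives the *$K$-tube*

$$E=\{(x,y):y\in B^Tx_M+AK\},\qquad v(E)=|\det A|\operatorname{vol}K.\tag{2}$$

Here $M$ ranges over the collection $\mathcal M$ of all sets of $k$ predictors, while $B\in\mathbb R^{k\times m}$ and $A\in\mathbb R^{m\times m}$ are arbitrary. An intercept can be included as a predictor.

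The Euclidean unit ball $\mathbb B$ gives ellipsoids. Under (1), a $\mathbb B$-tube is the smallest of all regions with given coverage. Cubes and simplices give shapes suited to bounded or skewed noise.

For an arbitrary distribution $P$ of $(x,Y)$, the benchmark is

$$V_K(P)=\inf\{v(E):E\text{ is a }K\text{-tube},\ P(E)\ge1-\alpha+\gamma\}.$$

We seek a data-dependent region $\hat R$ with

$$P(\hat R)\ge1-\alpha\qquad\text{and}\qquad v(\hat R)\le e^rV_K(P).\tag{3}$$

The slack $\gamma>0$ is customary in this literature, and Theorem 1 shows that it cannot be removed. The volume factor $e^r$ corresponds to a factor $e^{r/m}$ in volume radius.

## 3. RMTask: Resampled Mixtures for Multi-Task Learning

The sample is split into three parts. The first generates candidate regions, the second averages them, and the third calibrates the average.

Let $\delta\le1/3$ be the permitted failure probability. With $s$ specified below, the first part has size

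$$n_1=2sb,\qquad b=\lceil16\gamma^{-1}\{2+s^{-1}\log(3/\delta)\}\rceil .$$

The remaining observations are divided evenly into parts of sizes $n_2$ and $n_3$.

### 3.1. Generation of Candidate Regions

A *resample* $I$ is a multiset of $s$ indices from the first part. For a given model $M$, write $z=(x_M,y)$. Let $X_I$, $Y_I$ and $Z_I=(X_I,Y_I)$ be the resampled data matrices, each with $s$ rows. A superscript $+$ denotes the Moore–Penrose inverse.

*Ellipsoids:* Take

$$s=\lceil(m+2k)(1+m/r)\rceil,\qquad \kappa=\frac m{s+1-m-2k}.$$

Let $\hat B_I=X_I^+Y_I$ and $S_I=(Y_I-X_I\hat B_I)^T(Y_I-X_I\hat B_I)$. The candidates are the least squares ellipsoids

$$F_{M,I}=\{(x,y):y\in\hat B_I^Tx_M+\sqrt\kappa\,S_I^{1/2}\mathbb B\}.\tag{4}$$

*General shapes:* Suppose $r\le m$. Replacing $K$ by an invertible linear image does not change the class of tubes. By Lemma 1 we may therefore assume that, for an absolute constant $C_1\ge1$,

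$$\begin{gathered}K\text{ is covered by }e^{C_1m}\text{ balls of radius }\sqrt m,\\ \operatorname{vol}(K+t\sqrt m\,\mathbb B)\le e^{C_1m\sqrt t}\operatorname{vol}K\quad\text{for all }t>0.\end{gathered}\tag{5}$$

Take $s=2(m+k)$, $t=\{r/(2C_1m)\}^2$ and $h=t\sqrt\gamma/8$. Let $K^s$ be the set of $m\times s$ matrices with columns in $K$. Let $\mathcal U$ consist of the points of $h\mathbb Z^{m\times s}$ within Frobenius distance $\sqrt{ms}$ of $K^s$. With $a(z)=(Z_I^T)^+z$, the candidates are

$$\begin{aligned}G_{M,I}&=\{(x,y):z=Z_I^Ta(z),\ \|a(z)\|\le1\},\\ G_{M,I,U}&=\{(x,y)\in G_{M,I}:Ua(z)\in K+t\sqrt m\,\mathbb B\},\qquad U\in\mathcal U.\end{aligned}\tag{6}$$

This is a discrete fiducial inversion. The columns of $U$ are guesses for the noise vectors of the resampled observations, and $Ua(z)$ is the noise that they imply for a new point.

In either case, the *library* $\mathcal L$ lists the candidates for all $M$, $I$ and $U$, together with the empty region. Fitting many subsamples is a classical device in robust regression (Rousseeuw and Leroy 1987). Hopkins et al. (2022) use a similar enumeration for misspecified learning problems.

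### 3.2. Averaging the Candidates

For each candidate with $v(F)>0$, put $f_F=1_F/v(F)$ and $\pi_1(F)=1/|\mathcal L|$. Let $o_1,\dots,o_{n_2}$ be the observations in the second part. Define

$$q_i=\sum_F\pi_i(F)f_F,\qquad \pi_{i+1}(F)=\pi_i(F)\,\frac{1+\gamma f_F(o_i)/q_i(o_i)}{1+\gamma},\tag{7}$$

with $0/0=0$. This update is the predictive recursion of Newton (2002), also known as Soft-Bayes (Orseau, Lattimore, and Legg 2017).

Set $\bar q=\infty$ on the union of the candidates of volume zero, and $\bar q=n_2^{-1}\sum_{i\le n_2}q_i$ elsewhere. The weights always sum to at most one, so

$$v(\{\bar q\ge\tau\})\le1/\tau,\qquad 0<\tau\le\infty.\tag{8}$$

### 3.3. Prediction Regions and Prediction Ellipsoids

Let $\hat\tau$ be the $\lfloor(\alpha-\gamma/4)n_3\rfloor$th smallest value of $\bar q$ on the third part. RMTask reports the split conformal region (Vovk 2012)

$$\hat R=\{\bar q\ge\hat\tau\}.$$

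If a single ellipsoid is required, we skip the averaging. We report the smallest candidate (4) that covers at least a fraction $1-\alpha+\gamma/2$ of the second part, or any candidate if none does.

## 4. Theoretical Properties

### 4.1. Preliminaries and Notations

Let $n^*(K)$ be the smallest $n$ for which some method, possibly randomized, satisfies (3) with probability at least $2/3$ under every $P$. Define $n^*_{\rm cvx}(K)$ in the same way for methods that report convex regions.

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The symbol $\asymp$ means equality up to such constants. In particular, no constant depends on $K$.

### 4.2. Assumptions

(A1) The observations are iid from an arbitrary distribution $P$. Also $m\ge1$, $1\le k\le p$, and the origin is interior to $K$.

(A2) $0<\gamma\le\alpha\le1/4$ and $r\ge C_0\log(1/\gamma)$, where $C_0$ is a sufficiently large absolute constant.

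### 4.3. Main Results

**Theorem 1.** *Under (A1)–(A2),*

$$n^*(\mathbb B)\asymp\frac{m^2+mk+k\log(ep/k)}{\gamma r}+\frac{m+k}{\gamma}+\frac{\alpha}{\gamma^2}.$$

*RMTask attains the upper bound. It satisfies (3) with probability at least $1-\delta$ if the last term is multiplied by $\log(1/\delta)$.*

**Theorem 2.** *Assume (A1)–(A2) and $\epsilon=r/m\le1$. For every convex body $K$,*

$$n^*(K)\le C\left\{\frac{(m+k)\log\{1/(\epsilon\gamma)\}}{\gamma\epsilon}+\frac{k\log(ep/k)}{\gamma\epsilon m}+\frac\alpha{\gamma^2}\right\},$$

$$n^*(K)\ge c\left\{\frac{m+k}{\gamma\epsilon^{1/4}}+\frac{k\log(ep/k)}{\gamma\epsilon m}+\frac\alpha{\gamma^2}\right\}.$$

*RMTask attains the upper bound, with the same dependence on $\delta$ as in Theorem 1.*

**Corollary 1.** *Fix $0<\gamma\le\alpha\le1/4$. Let $m\to\infty$, with $n$, $p$, $k$ and $K$ depending arbitrarily on $m$. There are methods that satisfy (3) with $e^{r/m}\to1$, with probability at least $2/3$ under every $P$, if and only if*

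$$\frac{nm}{m^2+mk+k\log(ep/k)}\to\infty .$$

**Theorem 3.** *Under (A1)–(A2), for every $K$ and however large $r$ is,*

$$n^*_{\rm cvx}(K)\ge c\,k\log(ep/k)/\gamma .$$

*Moreover, with $D'=k\log(ep/k)+(m+k)(1+m/r)$,*

$$cD'/\gamma\le n^*_{\rm cvx}(\mathbb B)\le C\alpha\gamma^{-2}\log(1/\gamma)\,D'.$$

*The single ellipsoid of Section 3.3 attains the upper bound.*

For an illustration, fix $\alpha$ and $\gamma$, and let $m$, $k$ and $\log p$ be of order $n^{0.9}$. Then $D$ is of order $n^{1.8}$, so uniform convergence is uninformative. RMTask nevertheless has volume radius at most $1+O(n^{-0.1})$ times that of the best ellipsoidal tube, and this rate is optimal. No convex method can guarantee any finite factor.

The gain is specific to volume. If the tasks are copies of one another, pooling them cannot reduce squared error, but both the benchmark and the RMTask region have volume zero.

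The upper bounds use only that $x\mapsto x_M$ is a measurable map into $\mathbb R^k$. They therefore hold for any finite family $\mathcal M$ of shared feature maps, with $\log|\mathcal M|$ in place of $k\log(ep/k)$. This includes neural networks whose shared layers have weights of finite precision.

## 5. Conclusion

For prediction regions, the benefit of multi-task learning requires neither independence between tasks nor a correct model. For every convex shape, the benchmark volume radius is attainable exactly when the number of scalar responses, $nm$, dominates $D$. Sharing the cost of model uncertainty requires regions that are not convex.

Several questions remain open. RMTask enumerates models and resamples, so it is not a polynomial-time method. Approximating the smallest ellipsoid is computationally hard even without predictors (Gao et al. 2025b). Our coverage is averaged over the future design point. We have also not determined the exact dependence on $\epsilon$ for general $K$, the exact dependence on $\gamma$ for convex methods, or the trade-off for $r<C_0\log(1/\gamma)$.

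## Appendix A. Two Geometric Lemmas

We use three published results.

(F1) For every symmetric convex body $K_0\subset\mathbb R^m$ there is a centered ellipsoid $\mathcal E$ with the following property. For all $\lambda\ge1$, at most $e^{Cm/\lambda}$ translates of $\lambda\mathcal E$ cover $K_0$, and at most $e^{Cm/\lambda}$ translates of $\lambda K_0$ cover $\mathcal E$ (Pisier 1989, chap. 7).

(F2) Let $u$ and $u'$ be independent and uniform on two sets of finite positive volume. The probability that $u+u'$ lies in a third set does not decrease when all three sets are replaced by centered balls of the same volumes. This is Riesz's inequality (Lieb and Loss 2001, Theorem 3.7).

(F3) If $w$ has a log-concave density and $f\ge0$ is a nonzero polynomial of degree at most two, then $\Pr\{f(w)\le\lambda\,\mathbb Ef(w)\}\le C\sqrt\lambda$ (Carbery and Wright 2001).

**Lemma 1.** *Every convex body containing the origin has an invertible linear image satisfying (5).*

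*Proof.* Since $\int_K\operatorname{vol}\{K\cap(2o-K)\}\,do=2^{-m}(\operatorname{vol}K)^2$, there is a point $o$ for which $K_0=(K-o)\cap(o-K)$ has volume at least $2^{-m}\operatorname{vol}K$. Apply a linear map so that the ellipsoid in (F1) is $\sqrt m\,\mathbb B$. By convexity,

$$\operatorname{vol}(K+\lambda K_0)\le(1+\lambda)^m\operatorname{vol}K .$$

A maximal packing by translates of $K_0/2$ with centers in $K$ thus has at most $6^m$ members. The corresponding translates of $K_0$ cover $K$. Together with (F1), this proves the first part of (5).

For $t\le1$, (F1) covers $t\sqrt m\,\mathbb B$ by $e^{Cm\sqrt t}$ translates of $\sqrt tK_0$, and the last display gives the second part. For $t>1$, use $K+t\sqrt m\,\mathbb B\subset t(K+\sqrt m\,\mathbb B)$. ∎

The use of rearrangement in the next lemma follows Szarek and Voiculescu (1996).

**Lemma 2.** *Let $A_1,A_2\subset\mathbb R^\ell$ satisfy $0<\operatorname{vol}A_1<\infty$ and $\operatorname{vol}A_2\le e^\rho\operatorname{vol}A_1$, where $1\le\rho\le5\ell$. Then*

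$$T=\{\beta:\operatorname{vol}((A_1+\beta)\cap A_2)\ge\tfrac14\operatorname{vol}A_1\}$$

*has volume at most $(C\rho/\ell)^{\ell/2}\operatorname{vol}A_1$.*

*Proof.* By Fubini's theorem $\operatorname{vol}T$ is finite, and we may assume that it is positive. Put $\sigma=(\operatorname{vol}T/\operatorname{vol}A_1)^{1/\ell}$ and $\lambda=e^{\rho/\ell}$. For $u,u'$ independent and uniform on $\mathbb B$, (F2) gives

$$\Pr(\|u+\sigma u'\|\le\lambda)\ge1/4 .$$

The set $(\mathbb B+\beta)\cap\lambda\mathbb B$, if nonempty, lies in the ball with center $\beta/2$ and squared radius $(1+\lambda^2)/2-\|\beta\|^2/4$. Since $\Pr(\|u'\|<1/8)\le1/8$, it follows that

$$1/8\le\exp\{\ell(\lambda^2-1)/4-\ell\sigma^2/512\}.$$

Finally $\lambda^2-1\le C\rho/\ell$, so $\sigma^2\le C\rho/\ell$. ∎

## Appendix B. Proof of the Upper Bounds

### B.1. An Extremal Resample

Fix $M$ and any $s\ge m+2k$, allowing $k=0$ in this subsection. Put $\kappa=m/(s+1-m-2k)$ and $\theta=1/(1+\kappa)$.

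For a nonempty finite index set $J$, consider the resamples from $J$ whose points span the same space as $\{z_j:j\in J\}$. Let $I(J)$ be the lexicographically first of them that maximizes

$$\Psi(I)=\frac{\det^+(Z_I^TZ_I)}{\{\det^+(X_I^TX_I)\}^\theta},$$

where $\det^+$ is the product of the nonzero eigenvalues. This choice is stable:

$$I(J')=I(J)\quad\text{whenever }J'\subset J\text{ contains all indices of }I(J).\tag{9}$$

**Lemma 3.** *The region $F_{M,I(J)}$ contains every observation indexed by $J$. If these observations lie in a $\mathbb B$-tube $E$ with model $M$, then*

$$v(F_{M,I(J)})\le(\kappa s/m)^{m/2}\,v(E).$$

For $k=0$ this is the exchange argument of Madan et al. (2019) and Bhaskara, Mahabadi, and Vakilian (2023). The relation between determinant ratios and enclosing cylinders goes back to Silvey and Titterington (1973). Our exponent $\theta<1$ is chosen so that the leverage of the predictors cancels.

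*Proof.* Write $I=I(J)$. Adjoin to $I$ an observation $z=(x_M,y)$ from $J$, obtaining a multiset $I'$ of size $s+1$. Put

$$g=z^T(Z_I^TZ_I)^+z,\qquad g'=x_M^T(X_I^TX_I)^+x_M .$$

The matrix determinant lemma, applied within the two spans, gives

$$\lambda:=\Psi(I')/\Psi(I)=(1+g)/(1+g')^\theta .$$

Let $\ell_i$ and $\ell_i'$ be the leverages of the rows of $Z_{I'}$ and $X_{I'}$. Then $\ell_i'\le\ell_i\le1$. Their sums are the ranks $d$ and $d'$, where $d'\le k$ and $d\le m+d'$.

If $\ell_i<1$, deleting row $i$ leaves a spanning resample. Maximality of $\Psi(I)$ then gives

$$\lambda(1-\ell_i)\le(1-\ell_i')^\theta\le1-\theta\ell_i' .$$

This also holds trivially when $\ell_i=1$. Summing over $i$ and using $1-\theta\le\kappa$,

$$\lambda\le1+\frac{d-\theta d'}{s+1-d}\le1+\frac{m+\kappa k}{s+1-m-k}=1+\kappa .$$

Hence $1+g\le(1+\kappa)(1+\theta g')=1+\kappa+g'$, that is, $g-g'\le\kappa$.

Let $a=(Z_I^T)^+z$ and $H=X_IX_I^+$. Then $z=Z_I^Ta$, $\|a\|^2=g$ and $\|Ha\|^2=g'$. Consequently

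$$y-\hat B_I^Tx_M=Y_I^T(a-Ha),\qquad\|a-Ha\|^2\le\kappa .$$

Since $S_I=Y_I^TY_I-Y_I^THY_I$, this residual lies in $\sqrt\kappa S_I^{1/2}\mathbb B$.

For the volume, write $Y_i=B^Tx_{i,M}+Au_i$ with $\|u_i\|\le1$. By least squares, $S_I\preceq A(\sum_{i\in I}u_iu_i^T)A^T$. The arithmetic–geometric mean inequality gives $\det S_I\le(\det A)^2(s/m)^m$, which is the claim. ∎

### B.2. The Library Contains a Good Candidate

**Lemma 4.** *For either library in Section 3.1 and any fixed tube $E$ of the corresponding shape, with probability at least $1-\delta/3$ some $F\in\mathcal L$ satisfies*

$$v(F)\le e^{r/2}v(E),\qquad P(E\setminus F)\le\gamma/4.\tag{10}$$

*For the ellipsoidal library,*

$$\log|\mathcal L|\le k\log(ep/k)+Cs\log(1/\gamma)+\log(3/\delta).\tag{11}$$

*For the general library, (11) holds with the additional term $Cm(m+k)\log\{m/(r\gamma)\}$.*

*Proof.* Let $M$, $B$ and $A$ define $E$, and let $J$ index the observations of the first part that lie in $E$.

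*Step 1: Coverage.* In the ellipsoidal case put $F(J)=F_{M,I(J)}$. In the general case, apply Section B.1 with no predictors and with $z\in\mathbb R^{m+k}$ as the response, and put $F(J)=G_{M,I(J)}$. There $s=2(m+k)$ gives $\kappa<1$. Set $F(\emptyset)=\emptyset$. In both cases, Lemma 3 shows that $F(J)$ contains all observations in $J$.

We use the block argument of Bousquet et al. (2020). Divide the first part into $2s$ blocks of size $b$. For a set $\mathcal T$ of $s$ blocks, let $J_{\mathcal T}$ be the part of $J$ in those blocks. By (9), $F(J)=F(J_{\mathcal T})$ for some $\mathcal T$. For that $\mathcal T$, none of the other $sb$ observations falls in $E\setminus F(J_{\mathcal T})$.

For each fixed $\mathcal T$, those observations are independent of $F(J_{\mathcal T})$. Therefore

$$\Pr\{P(E\setminus F(J))>\gamma/16\}\le4^se^{-\gamma sb/16}\le\delta/3.\tag{12}$$

In the ellipsoidal case $\kappa s/m\le1+r/m$, so Lemma 3 completes the proof of (10).

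*Step 2: Reduction for general shapes.* Condition on a first part for which $P(E\setminus F(J))\le\gamma/16$, and write $G=F(J)$. If $v(G)=0$, then $G$ satisfies (10).

Otherwise the span of the resampled points contains $\{0\}\times\mathbb R^m$. On this span $y-B^Tx_M$ lies in the range of $A$, so $A$ is invertible. Let $U^*\in K^s$ have columns $A^{-1}(Y_i-B^Tx_{i,M})$, $i\in I(J)$. By linearity,

$$U^*a(z)=A^{-1}(y-B^Tx_M)$$

throughout the span. Define $W\in\mathbb R^{s\times m}$ by $a(0,y)=Wy$. Then $U^*W=A^{-1}$.

*Step 3: Rounding without decreasing the determinant.* Put $\Gamma=\int_Ga(z)a(z)^TdP$, so that $\operatorname{tr}\Gamma\le1$. Give $\mathbb R^s$ the norm

$$\|\beta\|_*^2=\beta^T\Gamma\beta+\|\beta\|^2/s .$$

Independent unbiased rounding of the coordinates to $h\mathbb Z$ has mean squared error at most $h^2/2$ in this norm. Hence every closed $\|\cdot\|_*$-ball of radius $h$ meets $h\mathbb Z^s$.

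Replace the rows of $U^*$ one at a time. The function $\det(UW)$ is linear in the current row. Its absolute value therefore does not decrease on some closed half-space with the current row on its boundary. That half-space contains a ball of radius $h$ touching the row, and so it contains a grid point within distance $2h$.

After $m$ replacements we have $U\in h\mathbb Z^{m\times s}$ with

$$|\det(UW)|\ge|\det A|^{-1},\qquad\|U-U^*\|_F^2\le4h^2ms,\qquad\int_G\|(U-U^*)a(z)\|^2dP\le4h^2m .$$

The second inequality shows that $U\in\mathcal U$. The first inequality and (5) give

$$v(G_{M,I(J),U})\le|\det A|\operatorname{vol}(K+t\sqrt m\,\mathbb B)\le e^{r/2}v(E).$$

A point of $E\cap G$ can lie outside this candidate only if $\|(U-U^*)a(z)\|>t\sqrt m$. By the third inequality, such points have mass at most $4h^2/t^2=\gamma/16$. This proves (10).

*Step 4: Counting.* There are at most $(ep/k)^k$ models and at most $\binom{n_1+s}{s}\le\{e(2b+1)\}^s$ resamples. This gives (11).

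By (5), $K^s$ is covered by $e^{C_1ms}$ Frobenius balls of radius $\sqrt{ms}$. The cubes of side $h$ centered at points of $\mathcal U$ have disjoint interiors and lie in the concentric balls of radius $3\sqrt{ms}$. Each such ball has volume at most $C^{ms}$. Thus $|\mathcal U|\le(C/h)^{ms}$, which gives the additional term. ∎

### B.3. Averaging and Calibration

**Lemma 5.** *Fix the library, and suppose that $F\in\mathcal L$ has $P(F)\ge1-\alpha+3\gamma/4$. Assume (A2) and*

$$n_2\ge\frac C\gamma\left\{\frac{\log|\mathcal L|}r+\log\frac1\delta\right\},\qquad n_3\ge\frac{C\alpha}{\gamma^2}\log\frac1\delta .$$

*With probability at least $1-2\delta/3$, we have $P(\hat R)\ge1-\alpha$ and $v(\hat R)\le e^{r/2}v(F)$.*

*Proof.* Put $\tau^*=e^{-r/2}/v(F)\in(0,\infty]$. We first show that, with probability at least $1-\delta/3$,

$$P(F\cap\{\bar q<\tau^*\})\le\gamma/4.\tag{13}$$

This is immediate if $v(F)=0$. Otherwise, (7) and $\pi_{n_2+1}(F)\le1$ imply

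$$\sum_i\log\{1+\gamma f_F(o_i)/q_i(o_i)\}\le\log|\mathcal L|+n_2\gamma .$$

Let $A_i=F\cap\{q_i<2\tau^*\}$. Every summand is nonnegative, and it is at least $r/2-\log(2/\gamma)\ge r/4$ when $o_i\in A_i$. Hence

$$\sum_i1_{A_i}(o_i)\le4(\log|\mathcal L|+n_2\gamma)/r .$$

The set $A_i$ depends only on earlier observations, so $\exp[\sum_i\{P(A_i)/2-1_{A_i}(o_i)\}]$ has expectation at most one. With probability at least $1-\delta/3$, therefore,

$$\sum_iP(A_i)\le2\sum_i1_{A_i}(o_i)+2\log(3/\delta).$$

A point of $F$ with $\bar q<\tau^*$ belongs to at least half of the sets $A_i$. Thus the left side of (13) is at most

$$\frac{16\log|\mathcal L|}{rn_2}+\frac{16\gamma}r+\frac{4\log(3/\delta)}{n_2}\le\frac\gamma4 .$$

Now condition on (13), which implies $P(\bar q<\tau^*)\le\alpha-\gamma/2$. Choose $\tau_\alpha\in[0,\infty]$ with $P(\bar q<\tau_\alpha)\le\alpha\le P(\bar q\le\tau_\alpha)$, and put $j=\lfloor(\alpha-\gamma/4)n_3\rfloor$.

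If $\hat\tau<\tau^*$, at least $j$ calibration scores are below $\tau^*$. If $\hat\tau>\tau_\alpha$, fewer than $j$ are at most $\tau_\alpha$. By Bernstein's inequality, each event has probability at most $\exp(-cn_3\gamma^2/\alpha)\le\delta/6$. Outside them, $\hat\tau\le\tau_\alpha$ gives the coverage, and $\hat\tau\ge\tau^*$ gives the volume bound by (8). ∎

### B.4. Completion of the Upper Bounds

Apply Lemmas 4 and 5 to a tube with $P(E)\ge1-\alpha+\gamma$. With probability at least $1-\delta$, we obtain $P(\hat R)\ge1-\alpha$ and $v(\hat R)\le e^rv(E)$. The method does not depend on $E$. Taking tubes with $v(E)\downarrow V_K(P)$ gives (3) by continuity of probability.

We have $n_1\le C\{s+\log(1/\delta)\}/\gamma$. By (A2), the term $s\log(1/\gamma)$ in (11) contributes at most $Cs/\gamma$ to $n_2$. Substituting the two choices of $s$ proves the upper bounds in Theorems 1 and 2.

For Theorem 3, take $\delta=1/3$ and $n_2\ge C\alpha\gamma^{-2}\log(3|\mathcal L|)$. By Bernstein's inequality and a union bound, with probability at least $7/9$ the candidate in (10) passes the coverage check of Section 3.3 and every candidate of mass below $1-\alpha$ fails it. The selected ellipsoid then has the required coverage and volume. The same limiting argument and (11) finish the proof. ∎

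## Appendix C. Proof of the Lower Bounds

Suppose that a method based on $n$ observations satisfies (3) with probability at least $2/3$ under every $P$. Put $N=\lfloor24\gamma n\rfloor$, and note that $r\ge1$.

**Lemma 6.** *For every $v_0\ge0$ there is a randomized rule that uses $N$ observations and always returns a region with $v(R)\le e^rv_0$. Whenever the observations come from a distribution $Q$ carried by a $K$-tube of volume $v_0$, it satisfies*

$$\Pr\{Q(R)\ge1/2\}\ge1/2 .$$

*If the original method reports convex regions, so does this rule.*

*Proof.* Under $\nu$, let $x=0$ and let $y$ be uniform on a ball of volume greater than $e^rv_0/\gamma$. Define

$$P=(1-\alpha-3\gamma)\,\delta_{(0,0)}+4\gamma Q+(\alpha-\gamma)\nu,$$

where $\delta_{(0,0)}$ is a point mass. Every tube contains $(0,0)$, so $V_K(P)\le v_0$. If $R$ satisfies (3), then $\nu(R)\le\gamma$ and

$$\alpha\ge4\gamma\{1-Q(R)\}+\alpha-2\gamma .$$

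Hence $Q(R)\ge1/2$.

Simulate a sample of size $n$ from $P$ and run the method. By Markov's inequality, more than $N$ draws from $Q$ are needed with probability at most $1/6$. Return the empty region if this happens or if the volume exceeds $e^rv_0$. ∎

In particular, the rule has $\mathbb EQ(R)\ge1/4$. We treat four sources of difficulty in turn.

**Case 1: The unknown model.** Let $L\ge16$ be an integer, and put

$$\ell=\max\{1,\lfloor\log_L\lfloor p/k\rfloor\rfloor\}\ge c\log(ep/k)/\log L .$$

We construct $k\ell$ design points and a random sparse coefficient matrix. The means at these points will be independent and uniform on $\{j\Lambda e_1:1\le j\le L\}$, where $\Lambda$ is large.

If $\lfloor p/k\rfloor<L$, use the first $k$ coordinate vectors as design points, and draw the $k$ rows of $B$ independently from this set.

Otherwise, form $k$ disjoint blocks of predictors, each indexed by the strings $\zeta\in\{1,\dots,L\}^\ell$. At design point $(i,j)$, predictor $\zeta$ of block $i$ has value $\zeta_j$, and all predictors outside that block vanish. Choose one predictor uniformly from each block and give it the coefficient row $\Lambda e_1^T$.

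Under $Q$, let $x$ be uniform on the design points and let the noise be uniform on $K$. Take $v_0=\operatorname{vol}K$. We claim that, for suitable $L$ and $\Lambda$, every allowed set $R(x)$ contains on average at most a fraction $1/8$ of the $L$ translates $K+j\Lambda e_1$.

- For general regions, take $L=\lceil8e^r\rceil$ and make the translates disjoint. The claim follows from $\operatorname{vol}R(x)\le e^r\operatorname{vol}K$.
- For convex regions, take $L=16$. A convex set containing a fraction $1/16$ of one translate contains a ball whose radius depends only on $K$. If it also meets another translate, its volume exceeds $e^r\operatorname{vol}K$ once $\Lambda$ is large. So at most one translate has a fraction $1/16$ or more covered, and the claim follows.

A new design point has already been observed with probability at most $N/(k\ell)$. If it has not, its mean is uniform and independent of the data. Therefore $1/4\le N/(k\ell)+1/8$, that is, $N\ge k\ell/8$. We conclude that

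$$N\ge1,\qquad N\ge k/8,\qquad N\ge c\,k\log(ep/k)/r.\tag{14}$$

For convex methods, the constant choice of $L$ gives

$$N\ge c\,k\log(ep/k).\tag{15}$$

**Case 2: An unknown linear relation among the tasks.** Suppose $N\le m-2$. Under $Q$, let $x=0$ and let $Y$ be uniform on the unit ball of a uniformly random hyperplane through the origin. This distribution is carried by a $K$-tube of volume $v_0=0$.

Condition on the $N$ observations, and split a new response into its components within and orthogonal to their span. Since $N<m-1$, the first component and the length of the second have a joint density. By rotational invariance, the direction of the second is independent of both and uniform on the sphere of the orthogonal complement.

The conditional law of the new response is thus absolutely continuous. A region of volume zero has $\mathbb EQ(R)=0$, a contradiction. Together with $N\ge1$, this gives

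$$N\ge m/2.\tag{16}$$

**Case 3: The coefficients and the shape.** Suppose $r\le m$, and put $K$ in the position (5). For the ball, take $K=\sqrt m\,\mathbb B$. Let

$$m_1=\lfloor m/2\rfloor,\qquad m_2=m-m_1,\qquad d=k+m_1\ge(m+k)/2 .$$

Fix $M$. Let $x_M\sim N_k(0,I)$, and set the other predictors to zero. Independently, let $u=(u_1,u_2)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$ be uniform on $K$. Put

$$\omega=(x_M,u_1),\qquad w=(\mathbb E\omega\omega^T)^{-1/2}\omega .$$

For $\Theta\in\mathbb R^{d\times m_2}$, let $Q_\Theta$ be the law of $(x,Y)$ with

$$Y=(u_1,\ u_2+\Theta^Tw).$$

Given $x$, the map from $u$ to $Y$ is affine with determinant one. So $Q_\Theta$ is carried by a $K$-tube of volume $v_0=\operatorname{vol}K$. Under the prior $\Pi$, let the entries of $\Theta$ be independent $N(0,\sigma^2/d)$ variables, where $\sigma^2=C_2r/m$ and $C_2$ is a large absolute constant.

*Step 1: One region serves few parameters.* Fix $R$ with $v(R)\le e^rv_0$, and call $\Theta$ good if $Q_\Theta(R)\ge1/2$. We claim that

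$$\Pi(\Theta\text{ is good})\le e^{-2md}.\tag{17}$$

Let $K_\omega,R_\omega\subset\mathbb R^{m_2}$ be the sections of $K$ and $R(x)$ at $u_1$. Since $u_1$ has density $\operatorname{vol}K_\omega/\operatorname{vol}K$,

$$\mathbb E(\operatorname{vol}R_\omega/\operatorname{vol}K_\omega)\le e^r .$$

The ratio is thus at most $16e^r$ with probability at least $15/16$. In that event, let $T_\omega$ be the set in Lemma 2 for $A_1=K_\omega$ and $A_2=R_\omega$. Otherwise let $T_\omega$ be empty.

The covering in (5) gives $\operatorname{vol}K_\omega\le C^{m_2}$. Lemma 2 with $\rho=r+3\le5m_2$ then yields

$$\operatorname{vol}T_\omega\le(Cr/m)^{m_2/2}.\tag{18}$$

For good $\Theta$, the conditional coverage given $\omega$ is at least $1/4$ with probability at least $1/3$. Hence $\Pr(\Theta^Tw\in T_\omega)\ge1/3-1/16\ge1/4$.

The vector $w$ is log-concave, and $\mathbb Eww^T$ is the identity. Its expected squared distance from a subspace of dimension at most $d/2$ is at least $d/2$. By (F3), the distance is at least $c\sqrt d$ with probability at least $7/8$.

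Take $j=\lceil d/2\rceil$ independent copies $\omega_1,\dots,\omega_j$, independent of $\Theta$. Let $\mathcal A$ be the event that, for all $i\le j$,

$$\Theta^Tw_i\in T_{\omega_i}\qquad\text{and}\qquad\operatorname{dist}(w_i,\operatorname{span}\{w_1,\dots,w_{i-1}\})\ge c\sqrt d .$$

For every good $\Theta$, successive conditioning gives $\Pr(\mathcal A\mid\Theta)\ge8^{-j}$.

Next fix $\omega_1,\dots,\omega_j$ satisfying the distance conditions. Given its predecessors, $\Theta^Tw_i$ is normal with covariance at least $c^2\sigma^2I$. By (18), it falls in $T_{\omega_i}$ with conditional probability at most

$$\{Cr/(m\sigma^2)\}^{m_2/2}\le e^{-4m}/8,$$

provided that $C_2$ is large. Thus $\Pr(\mathcal A)\le8^{-j}e^{-4mj}$. Comparing the two bounds proves (17).

*Step 2: One observation carries little information.* Suppose that $\phi\ge0$ satisfies

$$\operatorname{vol}\{\phi\le\lambda\}\le e^{\lambda/2}\operatorname{vol}K\qquad\text{for all }\lambda>0.\tag{19}$$

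Then $\int e^{-\phi}\le2\operatorname{vol}K$. Under a reference law $\bar Q$, let $x$ have the same distribution as above, and let $Y$ be independent of $x$ with density proportional to $e^{-\phi}$. Under $Q_\Theta$, the conditional density of $Y$ equals $1/\operatorname{vol}K$ on its support. Therefore

$$\Delta:=\int\mathrm{KL}(Q_\Theta\|\bar Q)\,d\Pi\le\log2+\mathbb E\phi(Y).$$

Write $Y=u+\xi$, so that $\mathbb E\|\xi\|^2\le m\sigma^2=C_2r$.

For general $K$, take $\phi(y)=2C_1m\{\operatorname{dist}(y,K)/\sqrt m\}^{1/2}$. Then (19) follows from (5), and Jensen's inequality gives

$$\Delta\le Cm(r/m)^{1/4}.$$

For $K=\sqrt m\,\mathbb B$, take $\phi(y)=(\|y\|^2-m)_+$. Then (19) holds because $(1+\lambda/m)^{m/2}\le e^{\lambda/2}$. Also $\phi(Y)\le2|u^T\xi|+\|\xi\|^2$ and $\mathbb E(u^T\xi)^2\le m\sigma^2$. Hence

$$\Delta\le Cr .$$

*Step 3: Comparison.* Consider the event $\{Q_\Theta(R)\ge1/2\}$, where $\Theta\sim\Pi$ and $R$ is the output of Lemma 6. It has probability at least $1/2$ when the $N$ observations come from $Q_\Theta$. By (17), it has probability at most $e^{-2md}$ when they come from $\bar Q$ independently of $\Theta$. The data processing inequality gives

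$$N\Delta\ge md-\log2\ge md/4 .$$

Consequently,

$$N\ge c(m+k)(m/r)^{1/4}\ \text{ for every }K,\qquad N\ge c\,m(m+k)/r\ \text{ for the ball}.\tag{20}$$

**Case 4: Calibration.** Under $P_\lambda$, let $x=0$, and let $Y$ be uniform on $\mathbb B$ with probability $\lambda$ and zero otherwise. For $\lambda=\alpha-\gamma$, (3) forces $v(\hat R)=0$. For $\lambda=\alpha+\gamma$, it forces $v(\hat R)>0$.

The two laws of the sample therefore have total variation distance at least $1/3$. Since $\mathrm{KL}(P_{\alpha-\gamma}\|P_{\alpha+\gamma})\le8\gamma^2/\alpha$, Pinsker's inequality gives

$$n\ge\alpha/(36\gamma^2).\tag{21}$$

**Completion.** Recall that $n\ge N/(24\gamma)$. If $r>m$, then $m(m+k)/r\le m+k$, so (14) and (16) already give the second bound in (20). Equations (14), (16), (20) and (21) now prove the lower bounds in Theorems 1 and 2. Adding (15) proves those in Theorem 3. ∎

**Proof of Corollary 1.** If $nm/D\to\infty$, take

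$$\epsilon=\max\{(D/nm)^{1/2},\ C_0\log(1/\gamma)/m\}\to0 .$$

The upper bound in Theorem 2 is then $o(n)$.

Conversely, suppose that (3) is attained with $\epsilon=r/m\to0$. We may enlarge $r$ so that (A2) holds while still $\epsilon\to0$. The lower bound in Theorem 2 gives $nm/D\ge c\,\epsilon^{-1/4}\to\infty$. ∎
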